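# When Goldstein–Armijo Stepsizes Match the Worst-Case Rate of Exact Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient method is considered for $m$-strongly convex functions with $M$-Lipschitz gradient. With exact line search, its worst-case rate is $(M-m)/(M+m)$. A single Goldstein or Armijo step can do worse, but it is shown that the loss need not accumulate. If $M/m$ exceeds an absolute constant, which is not computed, then the worst-case rate is exactly $(M-m)/(M+m)$ for Goldstein's rule with $\alpha\ge\frac13$, and for the two-way Armijo rule with $\frac13\le\alpha\le\frac12$ and reduction factor $\beta\ge\frac12$. For every $M/m>1$, the same holds once $\alpha$ and $\beta$ are close enough to $\frac12$ and $1$. In contrast, Goldstein's rule has a strictly worse rate when $\alpha\le\frac14$ and $M/m>3$.

**Key Words.** Gradient method, stepsize rules, worst-case rates, Kantorovich ratio.

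## 1. Introduction

The gradient method for minimizing $f:R^n\to R$ is

$$x_{i+1}=x_i-\lambda_i f'(x_i).\tag{1}$$

We take $f$ to be $m$-strongly convex with $M$-Lipschitz gradient and minimizer $x^*$. We write $\kappa=M/m$, and $q=(M-m)/(M+m)$ for the Kantorovich ratio. With

$$\eta_i(\lambda)=\frac{f(x_i)-f(x_i-\lambda f'(x_i))}{\lambda|f'(x_i)|^2},$$

the stepsize rules to be compared, named as in Cohen (Ref. 1), are these.

**Rule (M).** Minimize $f$ along the line.

**Rule (G)** (Ref. 2). Given $\alpha\in(0,\frac12)$, take any $\lambda_i>0$ with $\alpha\le\eta_i(\lambda_i)\le1-\alpha$.

**Rule (A′)** (Refs. 1, 3). Given $\alpha,\beta\in(0,1)$, take any $\lambda_i>0$ with $\eta_i(\lambda_i)\ge\alpha\ge\eta_i(\lambda_i/\beta)$.

A step for Rule (A′) is found from any trial step by repeatedly multiplying or dividing by $\beta$. Plain backtracking also finds one if its first trial step is at least $2/m$.

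**Definition 1.1.** The *worst-case rate* of a rule, for given $m$ and $M$, is the infimum of the numbers $r>0$ for which there is a constant $c$ such that

$$f(x_i)-f(x^*)\le c\,r^{2i}[f(x_0)-f(x^*)]$$

for all $n$, $f$, $x_0$, $i$, and all steps that the rule permits.

Such a bound implies $|x_{i+k}-x^*|\le\sqrt{c\kappa}\,r^k|x_i-x^*|$, and hence linear convergence with rate $r$ in the sense of Ref. 1.

**Known Results.**

(i) Cohen (Ref. 1, Theorem 3.4) bounds the local rates of Rules (G) and (A′) for $f\in C^3$. His bounds tend to $q$ as $\alpha\to\frac12$ and $\beta\to1$. (The statement there reads $\beta=\frac12+\epsilon$, but the proof uses $\beta=(\frac12-\epsilon)/(\frac12+\epsilon)$.) To reach $q$ itself, he adds an interpolation step.

(ii) De Klerk, Glineur, and Taylor (Ref. 4) show that each step of Rule (M) multiplies $f-f(x^*)$ by at most $q^2$, and that its worst-case rate is $q$. The same factor holds for the constant step $2/(M+m)$, which requires knowing $m$ and $M$ (Ref. 5).

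(iii) Tan, Varvitsiotis, and Tan (Ref. 6) derive one-step factors for the Armijo, Goldstein, and Wolfe rules. For Rule (A′), their factor is $1-4\alpha(1-\alpha)\beta/\kappa$. For $\alpha=\beta=\frac12$, this is $1-1/(2\kappa)$; see also Ref. 7. By comparison, $q^2\approx1-4/\kappa$.

**Remark 1.1.** No one-step bound on $f$ can close this gap. Consider

$$f(\xi_1,\xi_2)=\tfrac12(m\xi_1^2+M\xi_2^2)\tag{2}$$

at a point where the two components of the gradient are equal. A step equal to $\theta$ times the exact one multiplies $f$ by $q^2+(1-\theta)^2(1-q^2)$, and both inexact rules permit values $\theta\ne1$.

**Major Results.** We ask whether the loss of rate allowed in (i) really occurs for method (1).

- Theorem 3.1 shows that, for large $\kappa$, there is no loss for Rule (G) with $\alpha\ge\frac13$, or for Rule (A′) with $\frac13\le\alpha\le\frac12$ and $\beta\ge\frac12$. For $\alpha=\beta=\frac12$, the bound is only one iteration behind that of Rule (M), and it divides the iteration count given by (iii) by about eight.
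- Theorem 3.2 shows that, for every $\kappa>1$, there is no loss once $\alpha$ and $\beta$ are close enough to $\frac12$ and $1$.
- Theorem 3.3 gives the matching lower bound. It also shows that Rule (G) does lose when $\alpha\le\frac14$ and $\kappa>3$.

As in Refs. 4–6, the proofs combine the standard inequality for smooth convex functions at a few points. Averaging the logarithms of contraction factors is familiar for quadratics (Ref. 8), and gains from analyzing many steps together are known for predetermined stepsizes (Ref. 9). Here we construct a merit function, essentially a weighted geometric mean, that contracts by $q^2$ at every step even when $f$ does not.

## 2. Assumptions on f

Let $0<m<M$. We assume throughout:

**Assumption (A1).** $f(x)-\frac m2|x|^2$ is convex.

**Assumption (A2).** $f$ is differentiable, and $f'$ is $M$-Lipschitz.

After translation and scaling, $x^*=0$, $f(0)=0$, and $M=1$. Put

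$$t_*=\frac2{1+m},\qquad T=\frac{1+m}{2m},\qquad \rho=\frac m{1+m}=\frac{1-q}2,$$

so that $1<t_*<T<1/m$.

The function $\psi=(f-\frac m2|x|^2)/(1-m)$ is convex with 1-Lipschitz gradient. At each point $x$, define

$$b=\psi'(x),\quad a=x-b,\quad A=|a|^2,\quad B=|b|^2,\quad P=2\psi(x)-B,\quad Q=2\langle a,b\rangle-P.$$

The inequality $\psi(y)\ge\psi(x)+\langle\psi'(x),y-x\rangle+\frac12|\psi'(y)-\psi'(x)|^2$ (Ref. 10, Theorem 2.1.5) becomes

$$P(y)\ge P(x)+2\langle b(x),a(y)-a(x)\rangle.\tag{3}$$

Taking either point to be $0$ gives $P\ge0$ and $Q\ge0$. Let $U=mA+P$ and $Y=B+mQ$. Since $f'(x)=ma+b$,

$$F:=2f(x)=U+Y,\qquad G:=|f'(x)|^2=mU+Y.\tag{4}$$

For the quadratic (2), $a$ and $b$ are the two coordinate components of $x$, and $P=Q=0$.

## 3. Rate of Convergence Results

**Effect of One Step.** Fix $x\ne0$ and a stepsize $t>0$, and put $u=1-mt$ and $v=t-1$. A subscript $t$ denotes evaluation at

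$$x_t=x-tf'(x)=ua-vb.$$

The function

$$\theta(t)=2+\frac{F_t-F}{tG}\tag{5}$$

is nondecreasing by convexity, and $mt\le\theta(t)\le t$. With $\epsilon=1-2\alpha$, Rule (G) reads $|\theta(t)-1|\le\epsilon$, and Rule (A′) reads $\theta(t)\le1+\epsilon\le\theta(t/\beta)$.

We measure the departure from the quadratic (2) by

$$\delta=\delta(t)=uP+v^2B+mtvQ-P_t-B_t.$$

For a parameter $\gamma\in[m,1]$, let

$$X=mA+\gamma P+(1-\gamma)mQ,\qquad E=X+\gamma Y=m|x|^2+(\gamma-m)(P+B).$$

Then $\gamma F\le E\le F$. Substituting $|x_t|^2=u^2A+v^2B-uv(P+Q)$ gives

$$E_t=u^2X+\gamma v^2Y-(\gamma-m)\delta-(1-\gamma)m[tuP+(v+u^2)Q].\tag{6}$$

For $\gamma=1$, we have $X=U$ and $E=F$, so (4)–(6) yield

$$(1-m)\delta=t\,[(t-\theta(t))Y-(\theta(t)-mt)mU].\tag{7}$$

**Lemma 3.1.** Let $t\le1/m$.

(a) $\delta\ge mtvQ$. In particular, $\delta\ge0$ if $t\ge1$.

(b) If $t\ge1$, then $tY_t\le tv^2Y+(2-t)\delta$.

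(c) If $t\le1$, then $tY_t\le t(1-t)Y+\delta$.

(d) Suppose that $\frac12\le t<1/(2m)$. Put $\nu=(1-2mt)/u$ and $\bar\delta=\delta(2t)/(2\nu)$. Then $\bar\delta\ge\max(\delta,0)$. If also $t\le1$, then

$$tY_t\le tv^2Y+t\delta+2(1-t)\bar\delta.$$

**Proof.** Put $\Delta=\delta-mtvQ$, $e=ua-a_t=b_t+vb$, and $j=2\langle b,e\rangle$. Then

$$B_t=v^2B-vj+|e|^2,\qquad P_t=uP+vj-|e|^2-\Delta.\tag{8}$$

By (3), $P_t\le P+2\langle b_t,a_t-a\rangle$. Also, $P_t=2\langle b_t,a_t\rangle-Q_t$. Averaging these with weights $u$ and $mt$ gives

$$P_t\le uP-2\langle b_t,e\rangle-mtQ_t.$$

In the other direction, (3) gives $P_t\ge uP-mtQ-j$. By (8), these two inequalities are

$$\Delta\ge|e|^2+mtQ_t,\qquad tj\ge\Delta+|e|^2-mtQ.\tag{9}$$

The first proves (a). If $v\ge0$, then (8) and (9) give

$$tY_t\le tv^2B+(1-v)\Delta+mtvQ=tv^2Y+(2-t)\delta,$$

which is (b). If $t\le1$, convexity of the squared norm gives $B_t\le(1-t)B+|e|^2/t$. Hence $tY_t\le t(1-t)B+\Delta$, which is (c).

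For (d), note that $0<\nu<1$ and that $\bar\delta\ge0$ by (a). Average the inequalities

$$P_{2t}\le P_t+2\langle b_{2t},a_{2t}-a_t\rangle,\qquad P_{2t}\le2\langle b_{2t},a_{2t}\rangle$$

with weights $\nu$ and $1-\nu$, add $B_{2t}$, and complete the square. The result is

$$P_{2t}+B_{2t}\le\nu P_t+|x_{2t}-\nu a_t|^2=\nu P_t+|\nu e-(2t-1)b|^2.$$

Using (8), we obtain $\delta(2t)\ge\nu(\Delta+tj)+2mt(2t-1)Q$, and so

$$2\bar\delta\ge\Delta+tj+2mt(2t-1)Q.\tag{10}$$

By (9), the right side is at least $2\delta+mt(2t-1)Q\ge2\delta$. Finally, if $t\le1$, then (8)–(10) give

$$tY_t\le tv^2B+(1-t)tj+\Delta\le tv^2B+t\delta+2(1-t)\bar\delta+mt(1-t)(2-3t)Q.$$

Since $2-3t\le1-t$, this proves (d). ∎

**A Merit Function.** Let $0\le\epsilon<q$ and $\bar p>1$, and set $\gamma=(q-\epsilon)/(q+\epsilon)$. We require

$$\epsilon\le q(q-\epsilon)(1-\epsilon),\qquad m\gamma(\bar p-1)\le\gamma-m.\tag{11}$$

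Define

$$V=\min_{1\le p\le\bar p}p^{-\rho}(X+p\gamma Y).$$

The minimum is attained at the point $p_0$ of $[1,\bar p]$ nearest to $mX/(\gamma Y)$. When $p_0$ is interior, $V$ is a constant multiple of $X^{1-\rho}Y^\rho$. In all cases,

$$\gamma\bar p^{-\rho}F\le\bar p^{-\rho}E\le V\le E\le F.\tag{12}$$

Our aim is to prove $V_t\le q^2V$. For $1\le t\le1/m$ and $p\ge1$, (6) and Lemma 3.1(b) give

$$X_t+p\gamma Y_t\le u^2X+p\gamma v^2Y+c(p)\delta,\qquad c(p)=\frac{\gamma[p(2-t)-2]}t+m.\tag{13}$$

**Lemma 3.2.** Assume (11). Then $V_t\le q^2V$ in each of the following cases:

(a) $1<t<1/m$, and $p=p_0u^2/v^2$ satisfies $1\le p\le\bar p$ and $c(p)\le0$;

(b) $t_*\le t\le T$ and $\theta(t)\le1+\epsilon$.

**Proof.** We have $(1-\rho)u+\rho v=q$. For $1<t<1/m$ and $p=p_0u^2/v^2$, the weighted arithmetic–geometric mean inequality therefore gives

$$p^{-\rho}(u^2X+p\gamma v^2Y)=(u^{1-\rho}v^\rho)^2V\le q^2V.\tag{14}$$

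Together with (13) and $\delta\ge0$, this proves (a).

In case (b), $u\le v$ and $(2-t)/t\le m$. By (11), $c(p)\le0$ on $[1,\bar p]$. Thus (a) applies if $p_0u^2\ge v^2$.

Otherwise, there is an $s\in[t_*,t)$ such that $\hat u=1-ms$ and $\hat v=s-1$ satisfy $p_0\hat u^2=\hat v^2$. By (14) for the stepsize $s$, it suffices to show that

$$E_t\le\hat u^2X+\gamma\hat v^2Y.\tag{15}$$

Put

$$\sigma=\frac{\gamma(v^2-\hat v^2)}{t(v-\epsilon)}.$$

Since $\hat v\ge q>\epsilon$, we have $0\le\sigma\le\gamma-\gamma(1-\epsilon)/t$. Now $1-\gamma=2\gamma\epsilon/(q-\epsilon)$ and $t\le T$, so the first condition in (11) gives $\sigma(1-m)\le\gamma-m$. Hence, by (7) and $\delta\ge0$,

$$(\gamma-m)\delta\ge\sigma t[(v-\epsilon)Y-(u+\epsilon)mU].$$

Since $2u\ge q$, we also have $\sigma(u+\epsilon)\le\gamma(u+\epsilon)\le u$. Insert these bounds in (6) and use $U\le X+(1-\gamma)P$. This gives

$$E_t\le[u^2+\sigma mt(u+\epsilon)]X+\gamma\hat v^2Y.$$

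Moreover, $\sigma t\le2\gamma v(t-s)/(v-\epsilon)$ and $\hat u^2-u^2\ge2mu(t-s)$. Thus (15) follows if $\gamma v(u+\epsilon)\le u(v-\epsilon)$, that is, if

$$\epsilon(\gamma/u+1/v)\le1-\gamma=\epsilon(\gamma+1)/q.$$

This holds because $t\le T$ implies $mv\le u$, and so

$$\frac\gamma u+\frac1v-\frac{\gamma+1}q=\frac{t-t_*}q\Big(\frac{\gamma m}u-\frac1v\Big)\le0.\qquad∎$$

**Rules (G) and (A′) with Fixed Parameters.** Steps shorter than $t_*$ are handled by the next lemma, which is proved in the Appendix.

**Lemma 3.3.** There is an absolute constant $m_0>0$ with the following property. Let $m\le m_0$, $\bar p=8$, and $t<t_*$. Suppose that either

(I) $\epsilon=\frac13$ and $\theta(t)\ge\frac23$, or

(II) $0\le\epsilon\le\frac13$ and $\theta(2t)\ge1+\epsilon$.

Then $V_t\le q^2V$.

**Theorem 3.1.** There is an absolute constant $\kappa_0$ with the following property. Let $f$ satisfy (A1) and (A2) with $M/m\ge\kappa_0$. Let the steps in (1) satisfy Rule (G) with $\frac13\le\alpha<\frac12$, or Rule (A′) with $\frac13\le\alpha\le\frac12$ and $\frac12\le\beta<1$. Then, for all $i$,

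$$f(x_i)-f(x^*)\le3q^{2i}[f(x_0)-f(x^*)].\tag{16}$$

For Rule (A′) with $\alpha=\frac12$, the factor $3q^{2i}$ can be replaced by $q^{2(i-1)}$.

**Proof.** For Rule (G), we may take $\alpha=\frac13$, since this value permits the most steps. Put $\epsilon=1-2\alpha$ and $\bar p=8$. For small $m$, uniformly in $\epsilon\in[0,\frac13]$, conditions (11) hold and $\gamma\ge\frac5{11}$. We show that every permitted step $t$ satisfies $V_t\le q^2V$.

If $t<t_*$, Lemma 3.3 applies. For Rule (A′), its hypothesis holds because $\theta(2t)\ge\theta(t/\beta)$. If $t_*\le t\le T$, Lemma 3.2(b) applies.

If $t>T$, then $(1-\epsilon)t\ge1/(3m)$. For $m\le\frac1{12}$, it follows that

$$F_t\le F-\frac G{3m}\le\frac23(mA+P)-\frac B{4m}.$$

Since $P\le2\langle a,b\rangle\le mA+B/m$, we obtain, for small $m$,

$$V_t\le F_t\le\tfrac{11}{12}mA+\tfrac5{12}P\le\tfrac{11}{12}X\le\tfrac{11}{12}8^\rho V\le q^2V.$$

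By induction and (12), $F(x_i)\le8^\rho\gamma^{-1}q^{2i}F(x_0)$. The constant is at most 3 for small $m$. If $\alpha=\frac12$, then $\gamma=1$ and $8^\rho\le e^{4\rho}\le q^{-2}$. ∎

**Arbitrary Condition Numbers.** With tighter parameters, the restriction on $M/m$ can be removed.

**Theorem 3.2.** For every $\kappa>1$, there is an $\epsilon_0\in(0,q)$ with the following property. Let $f$ satisfy (A1) and (A2) with $M/m=\kappa$. Then (16) holds for Rule (G) with $1-2\alpha\le\epsilon_0$, and for Rule (A′) with $0\le1-2\alpha\le\epsilon_0$ and $\beta\ge1-\epsilon_0$.

**Proof.** By (A2), the derivative of $s\theta(s)$ is at most $2s$. A step of Rule (A′) with $\alpha\le\frac12$ therefore satisfies $\theta(t)\ge1-t(\beta^{-2}-1)$, and it also satisfies $t\le2/m$. So it suffices to treat steps with $|\theta(t)-1|\le\epsilon$, for one small $\epsilon>0$. In this proof, constants in $O(\epsilon)$ depend only on $m$.

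On $t>1/(1+m)$, the function

$$r(t)=1-\frac{mt^2}{(1+m)t-1}$$

increases strictly up to $t_*$, where it equals $q^2$, and decreases strictly afterward. Also, $r(T)>r(1/m)=0$. Choose $\bar p\in(1,1/m)$ with $r(T)<q^2\bar p^{-\rho}$. Then choose $t_1\in(1,t_*)$ so that

$$u^2/v^2<\bar p\quad\text{and}\quad\bar p(2-t)<2-mt\qquad\text{on }[t_1,t_*].\tag{17}$$

Conditions (11) hold for small $\epsilon$.

Normalize $F=1$, and note that $t\ge1-\epsilon$. If $t\ge1/m$, then $F_t\le1-(1-\epsilon)tG\le\epsilon$. If $t<1/m$, then (7) and Lemma 3.1(a) give

$$vY\ge umU-O(\epsilon).\tag{18}$$

Since $U=1-Y$, this yields $G\ge mt/((1+m)t-1)-O(\epsilon)$, and hence $F_t\le r(t)+O(\epsilon)$.

For small $\epsilon$, we can now verify $V_t\le q^2V$.

- If $t>T$, then $V_t\le r(T)+O(\epsilon)\le q^2V$ by (12).
- If $t_*\le t\le T$, Lemma 3.2(b) applies.
- If $t<t_*$, then $u>v$, and (18) gives $Y\ge mU-O(\epsilon)$. Since $X=U+O(\epsilon)$, it follows that $p_0=1+O(\epsilon)$ and $V\ge1-O(\epsilon)$. For $t\le t_1$, we get $V_t\le r(t_1)+O(\epsilon)\le q^2V$. For $t_1<t<t_*$, Lemma 3.2(a) applies by (17).

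Finally, $\bar p^\rho\le m^{-m}<\frac32$, so (12) gives (16). ∎

**Lower Bounds.** The rate $q$ cannot be improved, and some restriction on the parameters is necessary.

**Theorem 3.3.** (a) If $0\le1-2\alpha<q$, then Rules (G) and (A′) have worst-case rate at least $q$. In particular, the rate is exactly $q$ in Theorems 3.1 and 3.2.

(b) If $M/m>3$ and $\alpha\le\frac14$, then the worst-case rate of Rule (G) is strictly greater than $q$.

**Proof.** Use the quadratic (2) with $M=1$, and put $w=\xi_2^2/(m\xi_1)^2$. A step $t$ multiplies $|\xi_1|$ by $|u|$ and $|\xi_2|$ by $|v|$, and

$$\theta(t)=\frac t{t_*}\Big(1+q\,\frac{w-1}{w+1}\Big).$$

(a) Start with $w=(q+\epsilon)/(q-\epsilon)$, where $\epsilon=1-2\alpha$. Then $\theta(t_*)=1+\epsilon$, so both rules permit the step $t_*$. This step preserves $w$ and multiplies $f$ by $q^2$.

(b) Here $q>\frac12$, and all steps with $\frac12\le\theta\le\frac32$ are permitted. Let $W=(2q+1)/(2q-1)>3$. For $1/W<w<W$, we have $\frac12<\theta(t_*)<\frac32$.

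At $w=W$, the step with $\theta=\frac12$ is $t_*/3$. It has $u=(2+q)/3$ and $|v|=(2-q)/3$, so it moves $w$ into $(1/W,W)$. Using $u\ge q^{1/3}$ and $\rho\le-\frac12\log q$, we find

$$\log(u^{1-\rho}|v|^\rho)\ge\tfrac13\log q-\rho\log3\ge(\tfrac13+\tfrac12\log3)\log q>\log q.$$

By continuity, there is a $w_0<W$ at which the step with $\theta=\frac12$ leads to some $w_1\in(1/W,w_0)$ and multiplies $\Pi=|\xi_1|^{1-\rho}|\xi_2|^\rho$ by $Kq$, with $K>1$.

Return from $w_1$ to $w_0$ by $N$ equal steps $t=t_*+O(1/N)$. For large $N$, all of them are permitted. Each multiplies $\Pi$ by $q(1-O(N^{-2}))$, because $u^{1-\rho}v^\rho$ is stationary at $t_*$.

For large $N$, the whole cycle therefore multiplies $\Pi$ by more than $q^{N+1}$. It restores $w$, so it multiplies $|\xi_1|$ and $|\xi_2|$ by that same factor. Repeating the cycle proves (b). ∎

## 4. Conclusions

In the ranges of Theorems 3.1 and 3.2, the Goldstein and Armijo rules have exactly the worst-case rate of exact line search. The bounds hold from the first iteration. They need no second derivatives and no interpolation step.

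By a change of variables, the results extend to directions $-\Gamma f'(x_i)$ with a fixed symmetric positive-definite $\Gamma$. They do not extend to the varying matrices $\Gamma_i$ allowed in Ref. 1. Indeed, for $f=\frac12|x|^2$ in the plane, rotating $\Gamma_i$ reproduces the loss of Remark 1.1 at every step.

We have not computed $\kappa_0$. For Rule (G) and large $M/m$, the value of $\alpha$ at which the loss begins lies between $\frac14$ and $\frac13$; its exact location remains open.

## 5. Appendix: Proof of Lemma 3.3

Throughout, $m$ is small, constants in $O(m)$ are absolute, and $\alpha=(1-\epsilon)/2\in[\frac13,\frac12]$. Under either hypothesis, $t\ge1-\alpha\ge\frac12$.

Since $v+u^2\ge t(1-2m)\ge0$, the last term of (6) can be dropped. Lemma 3.1(c) then gives

$$E_t+(\gamma-m)tY_t\le u^2X+(1-t)\gamma Y\qquad(t\le1).\tag{19}$$

**Reduction to Bounded Quantities.** Suppose first that $\gamma Y\ge8mX$, so that $V=E$. We have

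$$(u^2-q^2)X\le2m(t_*-t)X\le\tfrac14(t_*-t)\gamma Y.$$

If $t\ge1$, then $\frac14(t_*-t)\le q^2-v^2$. If $t\le1$, then $\frac14(t_*-t)\le\frac38\le q^2-(1-t)$. By (6) and (19), respectively, $E_t\le q^2E$, as required.

In the remaining case, normalize $mX=1$ and put $z=\gamma Y\le8$. Then $1\le mF=O(1)$ and $mU\ge1-O(m)$. By (4) and (7), $G$, $\delta$, and $\bar\delta$ are $O(1)$.

We must find $p\in[1,8]$ such that

$$H(p):=q^2p^\rho V-X_t-p\gamma Y_t\ge0.$$

Expansion in $m$ gives

$$q^2p^\rho V-u^2X=2v-2+\log(p/p_0)+p_0z+O(m).\tag{20}$$

Let

$$D=(v+\alpha)Y-(1-\alpha-mt)mU,\qquad \ell=vz+\alpha(z-1).$$

Since $\gamma(1-\alpha)=\alpha+O(m)$, we have $\gamma D\le\ell+O(m)$. By (7), hypothesis (I) gives $(1-m)\delta\le tD$, and hypothesis (II) gives $(1-m)\delta(2t)\le4tD$. Thus

$$\gamma\delta\le t\ell+O(m)\ \text{ under (I)},\qquad 0\le\gamma\bar\delta\le2t\ell+O(m)\ \text{ under (II)}.\tag{21}$$

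**Case 1: $t\ge1$.** By (21) and Lemma 3.1, both hypotheses imply

$$0\le\gamma\delta\le2t\ell+O(m).$$

In particular, $\ell\ge-O(m)$, and so $p_0=\max(1,1/z)\le1+3v+O(m)$.

If $v\ge0.7$, take $p=p_0u^2/v^2$. Then $1\le p\le6.33+O(m)$ and $p(2-t)\le1.9+O(m)$. Hence $c(p)<0$, and Lemma 3.2(a) applies.

If $v<0.7$, take $p=Rp_0$, where $R=3$ for $v\le0.3$ and $R=2$ otherwise. Then $p<8$. Writing $s_+=\max(s,0)$, we obtain from (13) and (20) that $H(p)\ge h-O(m)$, where

$$h=2v-2+\log R+p_0z(1-Rv^2)-L,\qquad L=2\ell_+[Rp_0(1-v)-2]_+.\tag{22}$$

Suppose that $z\ge1$, so that $p_0=1$ and $\ell\le vz+\frac12(z-1)$. For $R=2$, we have $L=0$, and $h\ge\log2-1+2v(1-v)>0.1$. For $R=3$,

$$h\ge\log3-1-v+z(v+3v^2),\tag{23}$$

which is at least $\log3-1>0.09$.

Suppose that $z<1$, and put $s=(1-z)/(3z)$. Then $p_0z=1$, $z\ge1-3s$, and

$$L\le2(v-s)_+[R(1-v)-2z]_+.$$

For $R=3$, this gives

$$L\le2v(1-3v)+12s(v-s)_+\le2v-3v^2,$$

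so $h\ge\log3-1$. For $R=2$, it gives

$$L\le(1-z-s)_+^2\le(\tfrac43-\tfrac2{\sqrt3})^2<0.032,$$

so $h\ge\log2-1+0.42-0.032>0.08$.

In each instance, $H(p)>0$ for small $m$.

**Case 2: $t<1$.** Put $\tau=1-t$ and $y=\gamma Y_t$. By Lemma 3.1(c), $y=O(1)$. We show below that $z\ge1-O(m)$ under each hypothesis. Given this, $p_0=1+O(m)$, and (19) and (20) yield

$$H(p)\ge2t-4+\log p+tz+(1+t-p)y-O(m).\tag{24}$$

*Hypothesis (I).* Here $t\ge\frac23$. Write $g=f'(x)$. Applying to $f$ the inequality used for (3), we get

$$\tfrac43tG\ge F-F_t\ge G+G_t-2\tau\langle g,g_t\rangle\ge G+G_t-\tau(\tfrac12G+2G_t).$$

Thus $G\ge KG_t$, where $K=6(2t-1)/(5t-3)\in[3,6]$.

Now $G=mF+(1-m)Y$, and likewise at $x_t$. Also, $mF\ge1$, $mF_t\ge mF-O(m)$, and $\gamma=\frac12+O(m)$. Consequently,

$$z\ge\tfrac12(K-1)+Ky-O(m)\ge1-O(m).$$

Next, $tK+t\ge3.5$ and $tK+3t\ge5.2$. These inequalities are equivalent to

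$$17t^2-26.5t+10.5\ge0,\qquad27t^2-41t+15.6\ge0,$$

and both quadratics have negative discriminant. Taking $p=4.5$ in (24) gives

$$H(4.5)\ge\log4.5-1.4-O(m)>0.1-O(m).$$

*Hypothesis (II).* By (21), $\ell\ge-O(m)$. Since $v<0$, this implies $z\ge1-O(m)$, and therefore $\ell_+\le vz+\frac12(z-1)+O(m)$.

If $tz\ge\frac32+3\tau$, then (24) gives

$$H(1+t)\ge\tau+\log(2-\tau)-\tfrac12-O(m)\ge\log2-\tfrac12-O(m).$$

If $tz<\frac32+3\tau$, use (6) and Lemma 3.1(d) to obtain

$$X_t+3\gamma Y_t\le u^2X+3v^2z+c(3)\bar\delta.$$

By (20) and (21), the computation leading to (23) applies again, and gives

$$H(3)\ge\log3-1+\tau-z\tau(1-3\tau)-O(m).$$

For $\tau\ge\frac13$, this is at least $\log3-1-O(m)$. For $\tau<\frac13$, we have

$$z(1-3\tau)\le\frac{3(1+2\tau)(1-3\tau)}{2(1-\tau)}\le\tfrac32(1-4\tau^2).$$

Hence

$$H(3)\ge\log3-1-\tfrac12\tau+6\tau^3-O(m)\ge\log3-1-\tfrac1{18}-O(m)>0.04-O(m).$$

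Each of these lower bounds is positive once $m$ is below an absolute constant. This proves the lemma. ∎
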